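# Which Regularizers Make Training on Synthetic Data Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Odunlami, Riedlinger and Gottschalk (2026) study logistic empirical risk minimization on $n$ synthetic samples. For a well-specified model class with finite entropy integral and a density ratio in $L^s$, they bound the real excess error by $O(n^{-1/(4t)})$, where $1/s+1/t=1$. We determine how far any regularizer can improve this exponent. There are three answers. If the regularizer keeps the predictor in the model class, the best worst-case rate is $n^{-1/\max(4,2t)}$. If it is convex, on any function space, the best rate is $n^{-1/\max(4,t+1)}$, up to a factor $\sqrt{\log n}$. Without either restriction the rate is $n^{-1/\max(4,t)}$, which no learning algorithm can beat. Synthetic data therefore match the rate of real data exactly when $s\ge2$, $s\ge3/2$ and $s\ge4/3$, respectively. The first lower bound holds for a convex class and with oracle tuning. It also shows that training can return a classifier that is almost optimal on synthetic data and worst possible on real data, although the training set contains of order $\sqrt n$ real samples.

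## 1 Introduction

A generative model may produce some kinds of real data only rarely. Odunlami et al. (2026) quantify the consequences through the $L^s$ norm of the density ratio between the real and synthetic distributions. For singular distributions, they show that a rich class contains *adversarial classifiers*, which are accurate on synthetic data and maximally wrong on real data. They note that inductive bias decides whether training selects such a classifier.

We ask what the best inductive bias can achieve under the assumptions of their positive result. We model inductive bias as a regularizer: an arbitrary penalty added to the logistic loss. It may be tailored to the model class and the sample size, but not to the unknown distributions. The table gives the number of synthetic samples needed for excess error $\varepsilon$, ignoring logarithms.

| Training method | Samples | At $s=4/3$ | Matches real data |
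|---|---|---|---|
| Bound of Odunlami et al. | $\varepsilon^{-4t}$ | $\varepsilon^{-16}$ | $s=\infty$ |
| Best regularizer within the class | $\varepsilon^{-\max(4,2t)}$ | $\varepsilon^{-8}$ | $s\ge2$ |
| Best convex regularizer | $\varepsilon^{-\max(4,t+1)}$ | $\varepsilon^{-5}$ | $s\ge3/2$ |
| Best regularizer | $\varepsilon^{-\max(4,t)}$ | $\varepsilon^{-4}$ | $s\ge4/3$ |

We make three contributions.

1. We show that no regularizer within the model class improves the worst-case rate of unregularized training. On our example, every such regularizer can be made to return an adversarial classifier at all regularization strengths simultaneously (Theorem 3).
2. We prove a lower bound for all convex regularizers, including kernel norms, total variation and Lipschitz constraints (Theorem 4). We construct a convex regularizer with the matching exponent (Theorem 5).
3. We construct a nonconvex regularizer that attains the minimax rate for all $s$ at once. Its domain consists of pointwise maxima and minima of shifted models (Theorem 6).

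After reviewing earlier work in Section 2, we state the results in Section 3 and give two examples in Section 4. Appendix A contains the proofs.

## 2 Related Work

The closest work on regularization under covariate shift is that of Ma et al. (2023). For bounded density ratios, they show that least squares over a Hilbert ball can be suboptimal. Tuned kernel ridge regression, which leaves the ball, is nearly optimal. Their lower bound concerns one estimator. Ours show that leaving the class is necessary in general, and that for heavy-tailed ratios no convex penalty suffices. Ge et al. (2024) prove that maximum likelihood is optimal in regular, well-specified parametric models. Kpotufe and Martinet (2021) and Zamolodtchikov (2026) derive minimax rates for Hölder classes. Methods that use information about the target distribution, such as that of Yamamoto and Wainwright (2026), are outside our notion of regularization.

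For finite classes, Amortila et al. (2024) bound the probability of a large prediction error by a min–max procedure on disagreement regions. The tail bound in Theorem 6 has the same form as theirs. The new point is that a single data-independent penalty achieves it at every scale.

Limits of convex penalties are known in linear regression. Bellec (2018) identifies a conflict between suppressing noise and biasing large signals for seminorm penalties. Celentano and Montanari (2022) prove a gap for convex penalties in proportional asymptotics. The same conflict underlies Theorem 4, where it changes the exponent of the rate. Asilis et al. (2024) study the power of regularizers in multiclass learning.

Our upper bounds borrow several devices. Improving a predictor by prepending a rule is due to Tosh and Hsu (2022) and Globus-Harris et al. (2022); see also Zhang et al. (2026). We also use description-length penalties (Barron and Cover, 1991), the stability of exponential weights (McSherry and Talwar, 2007) and the Gumbel-max trick (see Maddison et al., 2014).

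## 3 Theoretical Results

### 3.1 Notation and Assumptions

**Data and distributions.** The real and synthetic covariate distributions $P_X,Q_X$ live on a compact set $\mathcal X\subset\mathbb R^d$. Labels are $\pm1$. Under both joint laws $P,Q$, the label $+1$ has conditional probability $\eta=\sigma\circ f^*$, where $\sigma$ is the sigmoid. The training set $V_n=(X_i,Y_i)_{i\le n}$ is i.i.d. from $Q$.

**Model.** As in Odunlami et al., a model class $\mathcal F=\{f_\theta\}$ consists of measurable functions that depend continuously, at each point, on a parameter in a compact Euclidean set. Let $N(u,\mathcal F)$ be its sup-norm covering number with centres in $\mathcal F$, and put
$$\mathcal J(\mathcal F)=\int_0^\infty\sqrt{\log N(u,\mathcal F)}\,du .$$
This is within a factor 2 of their entropy integral for the loss class.

**Assumptions.** Fix $B\ge1$, $R\ge2$, $s\in(1,\infty]$ and $J\ge J_0$, where $J_0$ is a sufficiently large absolute constant. Let $1/s+1/t=1$.

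- $(J)$ Every $f\in\mathcal F$ has $\|f\|_\infty\le B$, and $\mathcal J(\mathcal F)\le J$.
- $(W)$ The model is well specified: $f^*\in\mathcal F$.
- $(L^s)$ $P_X\ll Q_X$ and $\|dP_X/dQ_X\|_{L^s(Q_X)}\le R$.

Constants in $\lesssim$ and $\asymp$ depend only on $B,J,R,s$. We write $\kappa=\sigma'(B)$.

**Classifiers and risk.** The classifier $\hat y_f$ predicts $+1$ where $f>0$ and $-1$ elsewhere. Put $y^*=\hat y_{f^*}$. The excess error is
$$\mathcal E_P(f)=\mathrm{err}_P(\hat y_f)-\mathrm{err}_P(y^*)=\mathbb E_{P_X}\big[\tanh(|f^*|/2)\,\mathbf 1\{\hat y_f\ne y^*\}\big].$$
The training loss is $\hat L(f)=\sum_i\ell(Y_if(X_i))$ with $\ell(a)=\log(1+e^{-a})$. Let $N_x$ be the number of samples at $x$ and $S_x$ the sum of their labels. With $\psi(a)=\log\cosh(a/2)$,
$$\hat L(f)=n\log2+\sum_x\big[N_x\psi(f(x))-\tfrac12S_xf(x)\big].\tag{1}$$
We have $0\le\psi(a)\le a^2/8$, and $\psi(a)\ge a^2/10$ for $|a|\le1$.

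**Regularizers.** A regularizer is a map $\Omega$ from the bounded measurable functions to $\mathbb R\cup\{+\infty\}$. It may depend on $\mathcal F$, $n$, the constants above and a random seed independent of $V_n$. Training returns
$$\hat f\in\arg\min_f\ \hat L(f)+\Omega(f).$$
We require a finite minimum to be attained almost surely, and assume that selections and events are measurable. Our results hold for every tie-breaking rule.

We call $\Omega$ *proper* if it is infinite outside $\mathcal F$, and *convex* if it is convex in $f$ for every seed. The best achievable rate is
$$\mathfrak R_n=\sup_{\mathcal X,\mathcal F}\ \inf_\Omega\ \sup_{f^*,P_X,Q_X}\mathbb E\,\mathcal E_P(\hat f),$$
where the suprema are subject to $(J)$, $(W)$ and $(L^s)$. Restricting the infimum to proper or convex regularizers defines $\mathfrak R_n^{\rm prop}$ and $\mathfrak R_n^{\rm cvx}$.

**Theorem 1** (Three rates). *For all sufficiently large $n$:*

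*(i) $\mathfrak R_n^{\rm prop}\asymp n^{-1/\max(4,2t)}$.*

*(ii) If $t\le3$, then $\mathfrak R_n^{\rm cvx}\asymp n^{-1/4}$. If $t>3$, then*
$$n^{-1/(t+1)}/\sqrt{\log n}\ \lesssim\ \mathfrak R_n^{\rm cvx}\ \lesssim\ n^{-1/(t+1)}.$$

*(iii) $\mathfrak R_n\asymp n^{-1/\max(4,t)}$, and no learning algorithm has a better worst-case rate.*

*For deterministic regularizers, (i) and (ii) are unchanged and (iii) holds up to a factor $\log n$. (Proof in Appendix A.8)*

### 3.2 Baselines

The following two bounds use standard arguments.

**Proposition 2** (Baselines).

*(i) Under $(J)$, $(W)$ and $(L^s)$, every minimizer of $\hat L$ over $\mathcal F$ satisfies $\mathbb E\,\mathcal E_P(\hat f)\lesssim n^{-1/\max(4,2t)}$.*

*(ii) For each $n$, there is a class satisfying $(J)$ on which every learning algorithm has worst-case expected excess error $\gtrsim n^{-1/\max(4,t)}$. The lower bound $n^{-1/4}$ already holds with $P=Q$. (Proof in Appendix A.1)*

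Thus $n^{-1/4}$ is the worst-case rate of training on real data. For $s<2$, the two baselines differ polynomially.

### 3.3 Case 1: The regularizer is proper

**Theorem 3** (Training finds an adversarial classifier). *Fix $B\ge1$ and an integer $K\ge4$. For all large $n$, there is a convex model class bounded by $B$, with $\mathcal J(\mathcal F)\le CBK$ for an absolute constant $C$, that has the following property. For every proper regularizer $\Omega$, there are $f^*\in\mathcal F$, $Q_X$ and a point $z$ such that:*

- *$Q_X(\{z\})=1/(100B\sqrt n)$, $f^*(z)=B/200$, and $f^*=0$ on the rest of the support of $Q_X$;*
- *with probability at least $1-3/K$, every minimizer of $\hat L+\lambda\Omega$, for every $\lambda>0$, misclassifies $z$.*

*(Proof in Appendix A.2)*

Models that are wrong at $z$ can recover the resulting loss by fitting label noise elsewhere. A regularizer would have to penalize these models more than the truth. In our class the roles of true and overfitting models are exchangeable, so no penalty can do so consistently. Since the theorem covers all $\lambda$ at once, choosing $\lambda$ on real validation data does not help.

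### 3.4 Case 2: The regularizer is convex

We now allow predictors outside $\mathcal F$.

**Theorem 4** (Convex lower bound). *Let $t>1$, let $n$ be sufficiently large and let $a\in[1/\log n,1]$. Put $\gamma=(a^{t-1}/n)^{1/(t+1)}$ and $M=\lfloor n\gamma^2\rfloor$. Suppose there are points $x_0,\dots,x_M$ and functions $f_0,\dots,f_M\in\mathcal F$ with*
$$f_j(x_j)=a,\qquad f_j(x_i)=-\gamma\quad(i\ne j).$$
*Then for every convex regularizer there is an instance satisfying $(W)$ and $(L^s)$ with $\mathbb E\,\mathcal E_P(\hat f)\ge\gamma/100$. (Proof in Appendix A.3)*

By (1), the slope of the loss at the decision threshold depends on $S_x$ but not on $N_x$. The proof turns this into a constraint on all convex regularizers: they cannot reliably distinguish a rare point with a clear label from a frequent point whose noise gives a larger label sum. No symmetry or separability of $\Omega$ is assumed.

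**Theorem 5** (An optimal convex regularizer). *For every class satisfying $(J)$, there is a deterministic convex regularizer such that, under $(W)$ and $(L^s)$,*
$$\mathbb E\,\mathcal E_P(\hat f)\lesssim n^{-1/\max(4,t+1)}.$$
*(Proof in Appendix A.5)*

### 3.5 Case 3: The regularizer is unrestricted

For $k\ge0$, let $\epsilon_k=B2^{-k}$, let $\mathcal N_k$ be a smallest $\epsilon_k$-net of $\mathcal F$, and put
$$H_k=\log|\mathcal N_k|+(k+2)\log2 .$$
A *rule* of scale $k$ is a pair $r=(k,g)$ with $g\in\mathcal N_k$. It acts on functions by clipping:
$$\Pi_rf=\min\{\max\{f,\ g-2\epsilon_k\},\ g+2\epsilon_k\}.$$
A *list* $\mathbf r=(r_1,\dots,r_l)$, possibly empty, defines $f_{\mathbf r}=\Pi_{r_1}\cdots\Pi_{r_l}0$, which is bounded by $B$. Its cost $c(\mathbf r)$ is the sum of $H_k$ over its rules. Since $\sum_k|\mathcal N_k|e^{-H_k}=1/2$, the weights $\pi(\mathbf r)=\frac12e^{-c(\mathbf r)}$ form a probability distribution on lists.

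Draw independent standard exponential variables $E_{\mathbf r}$ as the seed, and define
$$\Omega(f)=\frac{80}{\kappa}\min\Big\{\log\frac{E_{\mathbf r}}{\pi(\mathbf r)}:\ f_{\mathbf r}=f\Big\},\qquad\min\emptyset=+\infty.\tag{2}$$
This regularizer depends on neither $n$ nor $s$.

**Theorem 6** (A minimax regularizer). *Assume $(J)$, $(W)$ and $(L^s)$, and let $X\sim Q_X$ be independent of training.*

*(i) The regularizer (2) satisfies, for every $k\ge0$,*
$$\Pr\big(|\hat f(X)-f^*(X)|>4\epsilon_k\big)\le\frac{80H_k}{\kappa^2n\epsilon_k^2}.\tag{3}$$
*Consequently $\mathbb E|\hat f(X)-f^*(X)|^4\lesssim1/n$ and $\mathbb E\,\mathcal E_P(\hat f)\lesssim n^{-1/\max(4,t)}$.*

*(ii) For $n\ge2$, a deterministic regularizer achieves $\mathbb E\,\mathcal E_P(\hat f)\lesssim(\log^4n/n)^{1/\max(4,t)}$.*

*(Proof in Appendices A.6 and A.7)*

Prepending one rule removes all errors larger than $3\epsilon_k$ and leaves the predictor unchanged wherever its error is below $\epsilon_k$. This costs only $H_k$, however much noise has been fitted at finer scales.

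## 4 Examples

### 4.1 Adversarial classifiers under absolute continuity

In Theorem 3, let $P_X$ be the point mass at $z$. Then $P_X\ll Q_X$ with density ratio at most $100B\sqrt n$, and the training set contains about $\sqrt n/(100B)$ samples from $P$ itself. Nevertheless, with probability at least $1-3/K$,
$$\mathcal E_Q(\hat f)\le\frac1{100B\sqrt n}\qquad\text{and}\qquad\mathrm{err}_P(\hat y_{\hat f})=1-\mathrm{err}_P(y^*).$$
The Bayes error $\sigma(-B/200)$ is arbitrarily small for large $B$. Corollary 5 of Odunlami et al. shows that such classifiers exist in the singular case. Here training selects one, in a well-specified model with no inverted labels. On the same instance, the fourth-moment bound of Theorem 6 shows that (2) misclassifies $z$ with probability $O(n^{-1/2})$.

### 4.2 Networks with three neurons

Let $\mathcal F$ consist of the ReLU networks on $[0,1]$ with one hidden layer of width 3, parameters bounded by $n$ and output truncated at $B$. This is the smallest architecture in Remark 9 of Odunlami et al. With
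$$h(v)=\mathrm{ReLU}(v+1)-2\,\mathrm{ReLU}(v)+\mathrm{ReLU}(v-1),$$
it contains $f_j(x)=-\gamma+(1+\gamma)h(Mx-j)$ for large $n$. Theorem 4 with $a=1$ and $x_j=j/M$ shows that every convex regularizer has worst-case error at least $n^{-1/(t+1)}/100$.

A grid on the ten parameters gives $H_k\lesssim k+\log n$. Summing (3) over $k\le\log_2n$ bounds the mean squared error by $O(\log^2n/n)$. By (4) below, the regularizer (2) then has error $O((\log^2n/n)^{1/\max(2,t)})$. For this class, convexity costs a polynomial factor at every finite $s$.

## 5 Discussion

How many synthetic samples suffice depends polynomially on the form of the inductive bias. When $s<3/2$, a regularizer with the optimal worst-case rate must both leave the model class and be nonconvex. It needs no real data and no estimate of the density ratio.

The rates in Theorem 1 are worst cases over well-specified classes, and the hard classes depend on $n$. The lower bounds for proper and convex regularizers do not cover reweighted losses or penalties built from the sample, apart from the tuning of $\lambda$ in Theorem 3. Our regularizers are not claimed to be computationally efficient, and the convex one estimates only the sign of $f^*$. The exact logarithmic factor in Theorem 1(ii) remains open.

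## A Supplementary Proofs

We use four elementary facts.

**Transfer.** For an independent $X\sim Q_X$, put
$$D=\tanh(|f^*(X)|/2)\,\mathbf 1\{\hat y_{\hat f}(X)\ne y^*(X)\}.$$
Then $D\le1$ and $D\le|\hat f(X)-f^*(X)|/2$. Hölder's inequality gives, for every $\tau\ge1$,
$$\mathbb E\,\mathcal E_P(\hat f)\le R\,(\mathbb ED^t)^{1/t}\le R\,(\mathbb ED^\tau)^{1/\max(t,\tau)}.\tag{4}$$

**Rare points.** If $Q_X(\{z\})=q>0$, then
$$P_X=(1-q^{1/t})Q_X+q^{1/t}\delta_z\tag{5}$$
satisfies $(L^s)$, because its density has norm at most $1+q^{1/t-1+1/s}=2$.

**Entropy sum.** Monotonicity of covering numbers gives $\sum_k\epsilon_k\sqrt{\log|\mathcal N_k|}\le2J$. Hence
$$\sum_k\epsilon_k^2H_k\lesssim1.\tag{6}$$

**Cubes and simplices.** In sup norm, a cube of side $a$ in $\mathbb R^p$ has entropy integral $O(a\sqrt p)$. The probability simplex in $\mathbb R^p$ has entropy integral $O(\sqrt{\log(p+1)})$. Indeed, rounding its coordinates down to multiples of $1/k$ produces at most $(p+1)^k$ vectors. Requiring the centres of a cover to lie in the covered set at most doubles the radius.

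### A.1 Proof of Proposition 2

(i) Under $(J)$ and $(W)$, Odunlami et al. (2026, Appendix A.1) show that, with probability at least $1-\delta$,
$$\mathbb E_{Q_X}\mathrm{KL}\big(\mathrm{Bern}_\eta\,\|\,\mathrm{Bern}_{\sigma\circ\hat f}\big)\lesssim\big(1+\sqrt{\log(2/\delta)}\big)/\sqrt n .$$
We have $D\le2|\eta(X)-\sigma(\hat f(X))|$. Pinsker's inequality and integration of the tail give $\mathbb ED^2\lesssim n^{-1/2}$. Apply (4) with $\tau=2$.

(ii) Take $m$ points of mass $q$ each, and let $\mathcal F$ contain all patterns of values $\pm\epsilon$ on them, where $nq\epsilon^2=1$. Put any remaining mass on a point where all functions vanish. Flipping one sign changes the law of $V_n$ by at most $nq(2\epsilon)^2/8=1/2$ in KL divergence, hence by at most $1/2$ in total variation. For a uniformly random truth, any algorithm therefore misclassifies each of the $m$ points with probability at least $1/4$.

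Choosing $m=\lceil\sqrt n\rceil$, $q=1/m$ and $P=Q$ gives the bound $n^{-1/4}$. Choosing $m=1$, $q=1/n$ and the target (5) gives $n^{-1/t}$. In both cases $\mathcal J(\mathcal F)=2\epsilon\sqrt{m\log2}\le4$. ∎

### A.2 Proof of Theorem 3

*Step 1: the class.* Put
$$m=\lceil\sqrt n\rceil,\qquad\nu=\frac n{2(K-1)m},\qquad\epsilon=\sqrt{\frac{1920m}n},\qquad q=\frac1{100B\sqrt n}.$$
Let $\Theta$ be the probability simplex on $[K]\times\{\pm1\}^m$, and write $\alpha_c=\sum_v\theta_{c,v}$. The domain consists of distinct points $z_c$, $x_{c,v}$ and $w_{c,j}$, for $c\in[K]$, $v\in\{\pm1\}^m$ and $j\in[m]$. Define
$$f_\theta(z_c)=B\big(\alpha_c-\tfrac{199}{200}\big),\qquad f_\theta(x_{c,v})=\epsilon(\alpha_c-\theta_{c,v}),\qquad f_\theta(w_{c,j})=\frac1{2\sqrt\nu}\sum_v\theta_{c,v}v_j .$$
The class is convex, and it is bounded by $B$ for large $n$. Cover the three groups of coordinates separately. By the bounds for cubes and simplices, their contributions to the entropy integral are
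$$O(B\sqrt K),\qquad O\big(\epsilon\sqrt K+\epsilon\sqrt{m+\log K}\big),\qquad O\big(\sqrt{Km/\nu}\big).$$
The total is $O(BK)$.

*Step 2: the instances.* For an index $(b,u)$, let $f^*$ correspond to the vertex $\theta_{b,u}=1$. Write $z=z_b$ and $x=x_{b,u}$. Let $Q_X$ give mass $q$ to $z$, mass $\frac12-q$ to $x$, and mass $\nu/n$ to each $w_{c,j}$ with $c\ne b$. Then $f^*(z)=B/200$, and the labels at all other points of the support are fair coins.

For $c\ne b$, put $\mathbf S_c=(S_{w_{c,j}})_{j\le m}$. With probability $1-o(1)$, uniformly in $(b,u)$,
$$N_z\le2nq,\quad N_x\ge\frac n3,\quad\frac{\epsilon|S_x|}2\le\frac m{1000},\quad N_{w_{c,j}}\le2\nu,\quad\frac34\le\frac{\|\mathbf S_c\|_1}{m\sqrt\nu}\le1\tag{7}$$
for all $c\ne b$ and $j$. To see this, note that Chernoff bounds give the claims about counts, and even $N_{w_{c,j}}=(1+o(1))\nu$ simultaneously. Also $\epsilon S_x$ is centred with variance $O(m)$. Given the counts, the variables $|S_{w_{c,j}}|$ are independent, with means $(1+o(1))\sqrt{2\nu/\pi}$ and variances at most $2\nu$. Chebyshev's inequality completes the argument, since $3/4<\sqrt{2/\pi}<1$.

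*Step 3: comparison of losses.* Define
$$\Theta_c=\{\theta:\alpha_c>\tfrac{199}{200}\},\qquad\Theta_{c,v}=\{\theta\in\Theta_c:\theta_{c,v}\ge\tfrac67\}.$$
The model $f_\theta$ classifies $z$ correctly exactly when $\theta\in\Theta_b$. For $c\ne b$, let $v_c$ be the sign vector of $\mathbf S_c$, with zeros replaced by independent fair signs. Assume (7). We bound the three parts of the sum in (1).

The term at $z$ varies by at most $BN_z\le0.02m$ over $\Theta$, because $\ell$ is 1-Lipschitz.

Let $U(\theta)$ be the term at $x$, and put $p=\alpha_b-\theta_{b,u}\in[0,1]$. Then
$$64mp^2-0.001m\le U(\theta)\le240mp^2+0.001m .$$
On $\Theta_c$ with $c\ne b$, we have $p<1/200$, so $U\le0.007m$. On $\Theta_b\setminus\Theta_{b,u}$, we have $p>1/8$, so $U\ge0.999m$.

Let $W(\theta)$ be the sum of the terms at the points $w_{c,j}$. Its $\psi$-part lies in $[0,m/16]$. Its linear part is
$$-\frac1{4\sqrt\nu}\sum_{c\ne b}\sum_v\theta_{c,v}\langle\mathbf S_c,v\rangle,$$
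which has absolute value at most $(1-\alpha_b)m/4$. Thus $W\le5m/16$ everywhere and $W\ge-m/800$ on $\Theta_b$. On $\Theta_{c,v_c}$,
$$W\le\frac m{16}-\frac m4\Big(\frac67\cdot\frac34-\frac17\Big)=-\frac m{16}.$$

Adding these estimates shows that, for every $c\ne b$,
$$\hat L(f_\theta)-\hat L(f_{\theta'})\ge m/50\tag{8}$$
in each of two cases:

- (a) $\theta\in\Theta_{b,u}$ and $\theta'\in\Theta_{c,v_c}$. The difference is at least $(\frac1{16}-\frac1{800}-0.008-0.02)m$.
- (b) $\theta\in\Theta_b\setminus\Theta_{b,u}$ and $\theta'\in\Theta_c$. The difference is at least $(0.992-\frac1{800}-\frac5{16}-0.02)m$.

*Step 4: exchangeability.* Fix the seed. Let $\omega_c$ and $\omega_{c,v}$ be the infima of $\Omega(f_\theta)$ over $\Theta_c$ and $\Theta_{c,v}$. Draw $(b,u)$ uniformly and set $v_b=u$. Given $b$, the vectors $v_1,\dots,v_K$ are independent and uniform, so $b$ is independent of $(v_1,\dots,v_K)$. Therefore each of the events
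$$\{\omega_b<\omega_c\text{ for all }c\ne b\},\qquad\{\omega_{b,v_b}<\omega_{c,v_c}\text{ for all }c\ne b\}$$
has probability at most $1/K$.

Suppose that neither occurs and that (7) holds. Take any $\lambda>0$ and any $\theta\in\Theta_b$ with finite penalty. There is a $\theta'$ as in (a) or (b) with $\lambda\Omega(f_{\theta'})<\lambda\Omega(f_\theta)+m/50$. By (8), $f_\theta$ is not a minimizer.

So all minimizers misclassify $z$ with probability at least $1-2/K-o(1)$. Averaging over the seed and then fixing a suitable $(b,u)$ proves the theorem. ∎

### A.3 Proof of Theorem 4

**Lemma 7** (Swapping two points). *Let $\Omega$ be convex and let $V$ be a sample with $S_x>S_z$. Obtain $V'$ by interchanging the covariates $x$ and $z$. If $f$ and $f'$ are regularized minimizers for $V$ and $V'$, then the statements $f(z)>0\ge f(x)$ and $f'(x)>0\ge f'(z)$ cannot both hold.*

*Proof.* Let $g_w=N_w\psi'(f(w))-S_w/2$ be the partial derivative of the loss on $V$ at $f$. Define $g'_w$ in the same way for $V'$ and $f'$. Moving from $f$ towards $f'$ and using convexity of $\Omega$ gives
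$$\sum_wg_w\big(f'(w)-f(w)\big)+\Omega(f')-\Omega(f)\ge0 .$$
Adding the corresponding inequality for $f'$ gives
$$\sum_w(g_w-g'_w)\big(f(w)-f'(w)\big)\le0.\tag{9}$$
Terms with $w\notin\{x,z\}$ are nonnegative, since $\psi'$ is increasing. Suppose both statements hold. As $\psi'(0)=0$,
$$g_z\ge-S_z/2>-S_x/2\ge g'_z,\qquad g_x\le-S_x/2<-S_z/2\le g'_x .$$
Moreover $f(z)>f'(z)$ and $f(x)<f'(x)$. The two remaining terms are therefore positive, contradicting (9). ∎

*Proof of Theorem 4.* Uniformly in $a$, we have $\gamma/a\to0$ and $n\gamma^2\to\infty$. Put $q=(\gamma/a)^t$, so that $nq=1/(a\gamma)$. For $z=x_j$, let the truth be $f_j$. Let $Q_X$ give mass $q$ to $z$ and mass $(1-q)/M$ to each other $x_i$, and let $P_X$ be given by (5).

Draw an ordered pair $(z,x)$ of distinct points uniformly, and draw $V$ from the instance indexed by $z$. The variable $\gamma S_z$ has mean at most $1/2$ and variance at most $\gamma/a\to0$. The variable $\gamma S_x$ is a sum of $n$ i.i.d. terms bounded by $\gamma\to0$. Its mean tends to $-1/2$ and its variance to 1, so it converges in law to $\mathcal N(-1/2,1)$ by Lindeberg's theorem. For large $n$, the event $G=\{S_x>S_z\}$ thus satisfies
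$$\Pr(G)\ge\Pr(\gamma S_x>1)-\Pr(\gamma S_z>1)\ge0.06 .$$

Fix the seed. The involution $(z,x,V)\mapsto(x,z,V')$ preserves both the joint law and the event $G$. By Lemma 7, for a triple in $G$, training cannot classify both points correctly on that triple and on its image. Hence
$$\Pr(z\text{ is misclassified})+\Pr(x\text{ is misclassified})\ge\Pr(G)/2\ge0.03 .$$
An error at $z$ costs at least $q^{1/t}\tanh(a/2)\ge\gamma/3$. The other points have equal real masses, and errors on all of them would cost $(1-\gamma/a)(1-q)\tanh(\gamma/2)\ge\gamma/3$. Since $x$ is uniform among them, the expected excess error is at least $\gamma/100$. Average over the seed and fix a suitable $z$. ∎

### A.4 A lemma on prepending rules

Let $\ell_{\mathbf r}(x,y)$ be any uniformly bounded family of losses indexed by lists. For $\beta>0$, define
$$\rho_n(\mathbf r)\propto\pi(\mathbf r)\exp\Big(-\beta\sum_{i\le n}\ell_{\mathbf r}(X_i,Y_i)\Big).$$
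Write $\langle\cdot\rangle$ for the average over $\mathbf r\sim\rho_n$, and $r\mathbf r$ for the list obtained by prepending $r$.

**Lemma 8.** *Fix a rule $r$ of scale $k$, and put $d_{\mathbf r}=\ell_{\mathbf r}-\ell_{r\mathbf r}$ and $\phi_{\mathbf r}=e^{-\beta\ell_{\mathbf r}}/\langle e^{-\beta\ell_{\mathbf r}}\rangle$. For an independent $(X,Y)\sim Q$,*
$$\mathbb E\big\langle\phi_{\mathbf r}(X,Y)\,d_{\mathbf r}(X,Y)\big\rangle\le\frac{H_k}{\beta n}.$$

*Proof.* Use $(X,Y)$ as observation number $n+1$. Since $\pi(r\mathbf r)=e^{-H_k}\pi(\mathbf r)$ and prepending is injective,
$$1\ge\sum_{\mathbf r}\rho_{n+1}(r\mathbf r)=e^{-H_k}\sum_{\mathbf r}\rho_{n+1}(\mathbf r)\exp\Big(\beta\sum_{i\le n+1}d_{\mathbf r}(X_i,Y_i)\Big).$$
Jensen's inequality gives
$$\sum_{i\le n+1}\sum_{\mathbf r}\rho_{n+1}(\mathbf r)\,d_{\mathbf r}(X_i,Y_i)\le H_k/\beta .$$
By exchangeability, the $n+1$ outer summands have the same expectation. Finally, $\rho_{n+1}(\mathbf r)=\phi_{\mathbf r}(X,Y)\rho_n(\mathbf r)$. ∎

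In the rest of the appendix, $r_k=(k,g_k)$ denotes a fixed rule with $\|g_k-f^*\|_\infty\le\epsilon_k$.

### A.5 Proof of Theorem 5

Put $\tau=\max(3,t)$, $\gamma=n^{-1/(\tau+1)}$, $\beta=\kappa\gamma$ and $a=1/(\beta n)$.

*Step 1: the regularizer.* Interpret lists as classifiers. Set $h_\emptyset=-1$. For $r=(k,g)$, let $h_{r\mathbf r}=\operatorname{sign}g$ where $|g|>2\epsilon_k$, and $h_{r\mathbf r}=h_{\mathbf r}$ elsewhere. For a distribution $\rho$ on lists, put $F_\rho=a\sum_{\mathbf r}\rho(\mathbf r)h_{\mathbf r}$. Define
$$\Omega(f)=\frac a\beta\min\{\mathrm{KL}(\rho\|\pi):F_\rho=f\}.$$
This is convex, because KL is convex and $\rho\mapsto F_\rho$ is linear. Sublevel sets of $\mathrm{KL}(\cdot\|\pi)$ are compact in total variation on a countable space. Hence this minimum and the training minimum are attained.

Define $\rho_n$ using the loss $\ell_{\mathbf r}(x,y)=\mathbf 1\{h_{\mathbf r}(x)\ne y\}$. By (1),
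$$\hat L(F_\rho)+\frac a\beta\mathrm{KL}(\rho\|\pi)=\text{const}+\frac a\beta\mathrm{KL}(\rho\|\rho_n)+\sum_i\psi(F_\rho(X_i)).$$
The last sum lies in $[0,na^2/8]$. Comparing with $\rho=\rho_n$ shows that $\hat f=F_{\hat\rho}$ with $\mathrm{KL}(\hat\rho\|\rho_n)\le\beta na/8=1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. If $\hat f$ misclassifies $x$, then at least half of the mass of $\hat\rho$ does too. Therefore
$$\mathbf 1\{\hat y_{\hat f}(x)\ne y^*(x)\}\le4p(x),\qquad p(x):=\rho_n\big(h_{\mathbf r}(x)\ne y^*(x)\big).\tag{10}$$

*Step 2: errors at a given margin.* Let $\epsilon_k\ge\gamma$ and $A=\{|g_k|>2\epsilon_k\}$. This set contains $\{|f^*|>3\epsilon_k\}$. On $A$ we have $\operatorname{sign}g_k=y^*$ and $\mu:=|2\eta-1|\ge2\kappa\epsilon_k$. For the rule $r_k$,
$$d_{\mathbf r}(x,y)=y\,y^*(x)\,\mathbf 1\{x\in A,\ h_{\mathbf r}(x)\ne y^*(x)\},\qquad e^{-\beta}\le\phi_{\mathbf r}\le e^\beta .$$
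Given $V_n$ and $X=x\in A$, the expectation of $\langle\phi d\rangle$ is thus at least
$$p(x)\Big(\frac{1+\mu}2e^{-\beta}-\frac{1-\mu}2e^\beta\Big)=p(x)\cosh\beta\,(\mu-\tanh\beta)\ge\kappa\epsilon_k\,p(x).$$
Lemma 8 and (10) yield
$$\Pr\big(\hat y_{\hat f}(X)\ne y^*(X),\ |f^*(X)|>3\epsilon_k\big)\le\frac{4H_k}{\kappa^2n\gamma\epsilon_k}.$$

*Step 3: summation.* If $|f^*(x)|>6\gamma$, then $3\epsilon_k<|f^*(x)|\le6\epsilon_k$ for some $k$ with $\epsilon_k\ge\gamma$. Using $\tau\ge3$ and (6),
$$\mathbb ED^\tau\lesssim\gamma^\tau+\frac1{n\gamma}\sum_k\epsilon_k^{\tau-1}H_k\lesssim\gamma^\tau+\frac1{n\gamma}=2\gamma^\tau .$$
Now (4) gives $\mathbb E\,\mathcal E_P(\hat f)\lesssim\gamma$. ∎

### A.6 Proof of Theorem 6(i)

*Step 1: the law of the minimizer.* Define $\rho_n$ using $\beta=\kappa/80$ and $\ell_{\mathbf r}(x,y)=\ell(yf_{\mathbf r}(x))$. By Borel–Cantelli, almost surely only finitely many lists have $E_{\mathbf r}/\pi(\mathbf r)$ below any given bound. So all minima are attained. Training selects the list minimizing $E_{\mathbf r}/(\pi(\mathbf r)e^{-\beta\hat L(f_{\mathbf r})})$. Given $V_n$, these are independent exponential variables with rates proportional to $\rho_n(\mathbf r)$. The selected list therefore has law $\rho_n$.

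*Step 2: the gain from clipping.* Fix $k$, a point $x$ and a function $f$ bounded by $B$. Write
$$a=f(x),\quad a'=\Pi_{r_k}f(x),\quad a^*=f^*(x),\quad\Delta=|a-a'|,\quad\zeta=|a-a^*|.$$
The clipping interval contains $[a^*-\epsilon_k,a^*+\epsilon_k]$ and lies within $[a^*-3\epsilon_k,a^*+3\epsilon_k]$. Hence $a'$ lies between $a$ and $a^*$, and
$$\zeta-3\epsilon_k\le\Delta\le(\zeta-\epsilon_k)_+ .\tag{11}$$
Since $\sigma'\ge\kappa$ on $[-B,B]$,
$$\mathbb E[\ell(Ya)-\ell(Ya')\mid X=x]=\int_{a'}^a\big(\sigma(v)-\sigma(a^*)\big)\,dv\ge\frac\kappa2\Delta\zeta.\tag{12}$$

*Step 3: the effect of one observation.* Apply this notation to $f=f_{\mathbf r}$. The value of $\phi$ does not change if $\ell(ya^*)$ is subtracted from all losses. The resulting losses have absolute value at most $\zeta$, and $\beta\zeta\le2\beta B\le1/2$. So the numerator of $\phi$ is within $2\beta\zeta$ of 1. Its denominator is within $2\beta\langle\zeta\rangle$ of 1 and is at least $1/2$. It follows that
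$$|\phi-1|\le4\beta(\zeta+\langle\zeta\rangle).$$
By (11) and Jensen's inequality,
$$\langle\Delta\rangle\langle\zeta\rangle\le\langle\Delta^2\rangle+3\epsilon_k\langle\Delta\rangle\le4\langle\Delta\zeta\rangle .$$
Combining these estimates with $|d|\le\Delta$ and (12) gives
$$\mathbb E[\langle\phi d\rangle\mid V_n,X=x]\ge\Big(\frac\kappa2-20\beta\Big)\langle\Delta\zeta\rangle=\frac\kappa4\langle\Delta\zeta\rangle .$$
Lemma 8 now gives $\mathbb E\langle\Delta\zeta\rangle\le320H_k/(\kappa^2n)$. If $\zeta>4\epsilon_k$, then $\Delta\zeta>4\epsilon_k^2$, which proves (3).

Finally, by (3) and (6),
$$\mathbb E|\hat f(X)-f^*(X)|^4\le\sum_k(8\epsilon_k)^4\frac{80H_k}{\kappa^2n\epsilon_k^2}\lesssim\frac1n .$$
Apply (4) with $\tau=4$. ∎

### A.7 Proof of Theorem 6(ii)

*Step 1: the regularizer.* Let $T=\lceil\log_2n\rceil$ and use only rules of scale at most $T$. Let $\mathbf r^j$ be the shortest prefix of $\mathbf r$ that ends in a rule of scale at least $j$, or $\mathbf r$ itself if there is no such rule. Clipping is 1-Lipschitz, and such a rule has an interval of length at most $4\epsilon_j$. Hence
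$$\|f_{\mathbf r}-f_{\mathbf r^j}\|_\infty\le4\epsilon_j .\tag{13}$$
Also $(\mathbf r^{j+1})^j=\mathbf r^j$. For a number $\lambda\ge1$ chosen below, define
$$\Omega(f)=\lambda\min\Big\{\sum_{j=0}^{T+1}c(\mathbf r^j):\ f_{\mathbf r}=f\Big\}.$$
The last summand is $c(\mathbf r)$, so sublevel sets are finite and minimizers exist. Below, $C$ denotes constants depending only on $B$ and $J$.

*Step 2: a basic inequality.* Let $\mathbf r$ be an optimal list. Write $f^j=f_{\mathbf r^j}$, $c_j=c(\mathbf r^j)$ and $\zeta_i=|\hat f(X_i)-f^*(X_i)|$. Put
$$A_k=\epsilon_k^2\sum_i\zeta_i^2\,\mathbf 1\{\zeta_i>4\epsilon_k\},\qquad A=\max_{k\le T}A_k,\qquad\Gamma=\max_{k\le T}\epsilon_k^2(c_k+T).$$
Let $\xi_i=(Y_i-\mathbb E[Y_i\mid X_i])/2$, and let $G_k(f)\in\mathbb R^n$ have entries $(f-\Pi_{r_k}f)(X_i)$.

Prepending $r_k$ replaces $c_j$ by $H_k$ for $j\le k$, and by $c_j+H_k$ for $j>k$. Optimality therefore gives
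$$\hat L(\hat f)-\hat L(\Pi_{r_k}\hat f)\le\lambda\big((T+2)H_k-c_k\big).$$
By (1), (11) and (12), the left side is at least $\kappa A_k/(8\epsilon_k^2)-\xi\cdot G_k(\hat f)$. With (6), this yields
$$\frac\kappa8A_k+\lambda\epsilon_k^2c_k\le C\lambda T+\epsilon_k^2\,\xi\cdot G_k(\hat f).\tag{14}$$

*Step 3: the noise term.* Condition on the covariates. Use Hoeffding's inequality and a union bound over lists $\mathbf p$ with weights $e^{-c(\mathbf p)}$, whose sum is at most 2. With probability at least $1-1/n$,
$$|\xi\cdot v|\le C\|v\|_2\sqrt{c(\mathbf p)+T}\tag{15}$$
for all $\mathbf p$, all $j,k\le T$, and both $v=G_k(f_{\mathbf p})$ and $v=G_k(f_{\mathbf p})-G_k(f_{\mathbf p^j})$.

For $k\le T-3$, write
$$G_k(\hat f)=G_k(f^{k+3})+\sum_{j=k+3}^{T-1}\big(G_k(f^{j+1})-G_k(f^j)\big)+\big(G_k(\hat f)-G_k(f^T)\big).$$
Let $I=\{i:\zeta_i>4\epsilon_{k+3}\}$, so that $|I|\le CA/\epsilon_k^4$. By (11) and (13), for $j\ge k+3$ the vector $G_k(f^j)$ is supported on $I$, and its $i$-th entry has absolute value at most $\zeta_i$. The first vector in the display thus has norm at most $C\sqrt A/\epsilon_k$.

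The identity minus a clipping map is 1-Lipschitz, so the $j$-th increment has norm at most $4\epsilon_j\sqrt{|I|}$. By (15), the first vector and each increment contribute at most $C\sqrt{A\Gamma}$ to the last term of (14). The remainder contributes at most $4n\epsilon_T\epsilon_k^2\le C$. For $k>T-3$, the whole noise term is at most $2Bn\epsilon_k^2\le C$.

Maximizing each term on the left of (14) gives
$$A+\lambda\Gamma\le C_1\big(\lambda T+T\sqrt{A\Gamma}\big),$$
where $C_1\ge1$ depends only on $B$ and $J$. Choose $\lambda=C_1^2T^2$. Then $C_1T\sqrt{A\Gamma}\le(A+\lambda\Gamma)/2$, so $A\le CT^3$ and $\Gamma\le CT$.

*Step 4: from the sample to $Q_X$.* For a fixed set $E$, let $N_E$ be the number of covariates in $E$. Then $\mathbb Ee^{-N_E}\le e^{-nQ_X(E)/2}$. Hence $nQ_X(E)\le2N_E+2v$ with probability at least $1-e^{-v}$. Apply this to all sets $\{|f_{\mathbf p}-f^*|>8\epsilon_k\}$ with $k\le T$, taking $v=c(\mathbf p)+CT$. The bounds hold simultaneously with probability at least $1-1/n$.

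For $\mathbf p=\mathbf r^k$, (13) shows that this set contains $\{|\hat f-f^*|>12\epsilon_k\}$ and is contained in $\{|\hat f-f^*|>4\epsilon_k\}$. Thus
$$nQ_X\big(|\hat f-f^*|>12\epsilon_k\big)\le C\big(A/\epsilon_k^4+\Gamma/\epsilon_k^2\big)\le CT^3/\epsilon_k^4 .$$
Sum over $k\le T$, using $\epsilon_T\le B/n$, and add the exceptional events, which have probability at most $2/n$. This gives $\mathbb E|\hat f(X)-f^*(X)|^4\lesssim T^4/n$. Apply (4) with $\tau=4$. ∎

### A.8 Proof of Theorem 1

The upper bounds are Proposition 2(i), Theorem 5 and Theorem 6. The first two use deterministic regularizers, and Theorem 6(ii) covers the remaining deterministic case. Proposition 2(ii) gives the lower bound in (iii) and all lower bounds of order $n^{-1/4}$.

For (i), apply Theorem 3 with bound $1$ and $K=4$. Its class satisfies $(J)$ if $J_0$ is large enough. With the target (5), the expected excess error is at least
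$$\tfrac14\tanh(1/400)\,(100\sqrt n)^{-1/t}\gtrsim n^{-1/(2t)}.$$

For (ii), apply Theorem 4 with $a=(\log n)^{-1/2}$, $\mathcal X=\{x_0,\dots,x_M\}$ and $\mathcal F$ the convex hull of $f_0,\dots,f_M$. This class is a translate of the simplex scaled by $a+\gamma\le2a$. Since $M\le n$, its entropy integral is bounded by an absolute constant. The resulting lower bound is
$$\frac\gamma{100}\ge\frac{n^{-1/(t+1)}}{100\sqrt{\log n}}.\qquad∎$$
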